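\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cl}{c_{\mathrm{loc}}}
\newcommand{\cg}{c_{\mathrm{glob}}}
\newcommand{\cs}{c^*_{\mathrm{SBM}}}
\newcommand{\cp}{c^*_{\mathrm{PDS}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cor}{cor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Exact recovery in Gaussian weighted block models under adaptive resampling: Statistical, algorithmic and semi-definite thresholds}
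\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery in Gaussian weighted block models when an adversary, having seen the labels and the weights, picks at most $\Delta$ edges at each vertex, and every picked weight is drawn afresh from its own distribution. For two symmetric communities, Pandey and Kulkarni proved that a semi-definite relaxation is exact when the signal-to-noise ratio (SNR) exceeds $1$, and remarked that this survives resampling. We show that it does not survive adaptive resampling. For $\Delta=\xi\sqrt n$, the threshold of the relaxation is $\SNR=\max\{(1+\xi/\sqrt2)^2,\frac12+2\xi^2\}$.

Next, we determine how much resampling the best estimator can tolerate. For every model with a fixed number of linear-size communities, known proportions and known means of order $\sqrt{\log n/n}$, the sharp threshold is $\Delta=c^*\sqrt{n\log n}$. Here $c^*$ is the smaller of a local constant, given by a clipped likelihood ratio test, and a global constant, given by a bottleneck transport problem. Below it, recovery is possible in polynomial time. Finally, for two symmetric communities and $\SNR>1$, we find the threshold of the relaxation after any fixed score of at most linear growth is applied to the weights. Some score reaches $c^*$ if and only if $\SNR\le s_1\approx1.84$.
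\end{abstract}

\section{Introduction and related works}
Sharp thresholds for exact recovery are known for the stochastic block model \cite{ABH,AS} and for its Gaussian weighted versions \cite{Ban,HWX17,EN}. In the basic cases they are attained by semi-definite programs (SDPs) \cite{HWX16,Ban}. Pandey and Kulkarni \cite{PK} compare two Gaussian models. They show that two symmetric communities are recovered by an SDP when $\SNR>1$, and a planted dense subgraph on $\gamma n$ vertices when $\gamma\,\SNR>1$. Both thresholds are optimal; for the second, see \cite{HWX17}.

We start from the remark after the first SDP theorem in the supplement of \cite{PK}. It says that the guarantee persists if, once the graph has been drawn, an adversary resamples edges of its choice from Gaussians with the same variance and more favorable means. This is correct when the edges are chosen without looking at the weights. An adversary that does look can pick the edges that support the truth most strongly. Redrawing them destroys evidence, although no mean moves in the wrong direction. We ask how much of this the SDP can tolerate (Theorems \ref{thm:sdp} and \ref{thm:score}), and how much any estimator can (Theorems \ref{thm:neg}, \ref{thm:pos} and \ref{thm:mono}).

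Monotone adversaries are studied in \cite{FK,MPW}. Weak and partial recovery, with a bound on the total number of corrupted edges or vertices, are studied in \cite{MMV,DDNS,LM,HHMRS}. A budget for each vertex, as in local resilience \cite{SV}, keeps exact recovery meaningful. We know of no published sharp threshold for a general block model under such a budget, or for the breakdown of the SDP.

Several of our tools come from earlier work. The clipped test and its least favorable pair of distributions are due to Huber \cite{Hub}. Reducing correlation by conditioning is from \cite{BRS,RT}. Refining a rough labeling by local tests is standard \cite{ABH,AS}, and so is the Laplacian certificate for the SDP \cite{HWX16,Ban}. The extra constraint behind Theorem \ref{thm:mono} resembles the spreading constraints of \cite{BFK}.

\section{Gaussian weighted block model with resampling: description}
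Throughout, $Z\sim N(0,1)$, ``w.h.p.'' means with probability tending to one, and
\[
\delta=\sqrt{\frac{\log n}{n}},\qquad \ell=n\delta=\sqrt{n\log n},\qquad \kappa=\E|Z|=\sqrt{\frac2\pi},\qquad \psi_t(x)=\max\{-t,\min\{x,t\}\}.
\]
Fix $k\ge2$, positive rationals $p_1,\dots,p_k$ with sum one, and a real symmetric $k\times k$ matrix $B$ with distinct rows. Let $n\to\infty$ with every $np_a$ an integer. The labeling $\sigma^*:[n]\to[k]$ is uniform among those whose communities $C_a$ have sizes $np_a$. Given $\sigma^*$, the weights
\[
X_{ij}=X_{ji}\sim N(\delta B_{\sigma^*_i\sigma^*_j},1),\qquad i<j,
\]
are independent. A \emph{symmetry} is a permutation $\rho$ of $[k]$ that preserves $p$ and $B$. Exact recovery means producing $\rho\circ\sigma^*$ for some symmetry $\rho$.

\begin{definition}
A \emph{$\Delta$-resampler} uses $\sigma^*$, $X$ and private randomness to choose a graph $H$ on $[n]$ of maximum degree at most $\Delta$. Each weight on $H$ is then replaced by an independent sample from its original distribution. The estimator sees only the resulting matrix $X'$.
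\end{definition}

Two constants govern the problem. For $a\ne a'$, put $d_b=(B_{ab}-B_{a'b})/2$ and
\begin{equation}\label{eq:VG}
V(t)=\sum_b p_b\,\E\psi_t(d_bZ)^2,\qquad G(t)=\sum_b p_b\,\E(|d_bZ|-t)_+ .
\end{equation}
As $t$ runs over $[0,\infty)$, $V$ increases strictly from $0$ to $\sum_bp_bd_b^2$ and $G$ decreases to $0$. If $\sum_bp_bd_b^2>2$, let $t_{aa'}$ solve $V(t)=2$ and set $c_{aa'}=G(t_{aa'})$. Otherwise set $c_{aa'}=0$.

A \emph{coupling} is a nonnegative $k\times k$ matrix $\Gamma$ with row and column sums $p$. It is \emph{trivial} if it is supported on the graph of a symmetry. Put $\cost_{aa'}(\Gamma)=\frac12\sum_{b,b'}\Gamma_{bb'}|B_{ab}-B_{a'b'}|$, and define
\begin{equation}\label{eq:cstar}
\cl=\min_{a\ne a'}c_{aa'},\qquad
\cg=\kappa\inf_{\Gamma\text{ nontrivial}}\ \max_{\Gamma_{aa'}>0}\cost_{aa'}(\Gamma),\qquad
c^*=\min\{\cl,\cg\}.
\end{equation}
We always have $\cg>0$. Otherwise, take nontrivial couplings with a common support $\Sigma$ and costs tending to zero, converging to some $\Gamma$. Then $B_{ab}=B_{a'b'}$ whenever $(a,a')\in\Sigma$ and $\Gamma_{bb'}>0$. As the rows of $B$ are distinct, $\Sigma$ is the graph of a bijection, and hence of a symmetry, a contradiction. So $c^*>0$ exactly when $\frac18\sum_bp_b(B_{ab}-B_{a'b})^2>1$ for all $a\ne a'$, which is the usual condition without an adversary.

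\section{Gaussian weighted block model with resampling: results and proof sketch}
Without an adversary, exact recovery fails because of a single bad swap of two vertices \cite{ABH,PK}. Resampling makes such swaps more likely, and it also creates a second obstruction.

\begin{theorem}[\textbf{Statistical impossibility under resampling}]\label{thm:neg}
Let $\Delta=\lfloor c\ell\rfloor$. If $c>\cl$, there is a $\Delta$-resampler against which every estimator achieves exact recovery with probability $o(1)$. If $c>\cg$, there is one against which, for some $\eps>0$, every estimator makes at least $\eps n$ errors (under every symmetry) with probability at least $\frac12-o(1)$.
\end{theorem}

For the first claim, the resampler thins the favorable tail of the weights at $O(n/\log n)$ vertices until their log-likelihood ratios are clipped. For the second, it takes two labelings with joint type $\Gamma$ and moves every edge to a distribution shared by both.

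The absence of an information-computation gap, shown in \cite{PK} for two symmetric communities without an adversary, holds in this generality. As is customary, we treat SDPs as exactly solvable.

\begin{theorem}[\textbf{Polynomial-time recovery up to the threshold}]\label{thm:pos}
Let $0<c<c^*$. There is an algorithm which, given $p,B,c$ and $X'$, achieves exact recovery w.h.p.\ against every $\lfloor c\ell\rfloor$-resampler. It runs in time $n^{C}$, where $C$ depends on $p,B,c$.
\end{theorem}

The algorithm first solves a convex relaxation of the statement that the signs of the weights are explained by a labeling, a small change in each row, and noise of small operator norm. After conditioning on a bounded number of vertices, the solution forms a cheap coupling with the truth. Since $c<\cg$, this coupling is almost trivial. Since $c<\cl$, repeated clipped tests then remove the remaining errors.

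\begin{remark}
If the adversary may write arbitrary values on $H$, both theorems hold with $\cl$ and $\cg$ halved (Appendix \ref{app:over}). Resampling is therefore exactly half as harmful as overwriting.
\end{remark}

\section{Two symmetric communities and the semi-definite relaxation: description}
In \cite{PK} the weights $A_{ij}$ have variance $\tau^2$ and mean $\alpha\delta$ or $\beta\delta$, with $\alpha>\beta$ and $\SNR=(\alpha-\beta)^2/(8\tau^2)$. Put $X_{ij}=(A_{ij}-\frac{\alpha+\beta}2\delta)/\tau$ and $\theta=\sqrt{2\,\SNR}$. The two-community model (GWSBM) and the planted dense subgraph model (GWPDSM) then become, respectively,
\[
p=(\tfrac12,\tfrac12),\quad B=\theta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
\qquad\text{and}\qquad
p=(\gamma,1-\gamma),\quad B=\theta\begin{pmatrix}1&-1\\-1&-1\end{pmatrix}.
\]
For $s>1$, let $t(s)$ solve $s\,\E\psi_t(Z)^2=1$ and put $h(s)=\E(|Z|-t(s))_+$. Put $h(s)=0$ for $s\le1$. On $[1,\infty)$ the function $h$ increases from $0$ to $\kappa$.

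\begin{corollary}\label{cor:two}
The thresholds $c^*$ of the two models are
\[
\cs=\theta\min\{h(\SNR),\kappa/2\},\qquad \cp=\gamma\theta\,h(\gamma\,\SNR).
\]
\end{corollary}
\begin{proof}
The local constants are $\theta h(\SNR)$ and $\gamma\theta h(\gamma\,\SNR)$ by \eqref{eq:VG}. In GWSBM, a nontrivial coupling with off-diagonal mass $s\in(0,1)$ has costs $\theta s$ and $\theta(1-s)$, so $\cg=\kappa\theta/2$. In GWPDSM, every nontrivial coupling charges the cell $(1,2)$, whose cost is $\gamma\theta$. So $\cg\ge\kappa\gamma\theta>\cl$.
\end{proof}

For GWSBM we write $\sigma^*\in\{\pm1\}^n$ and $Y^*=\sigma^*\sigma^{*\top}$, and $\J$ is the all-ones matrix. A \emph{score} is a measurable function $\psi$, not depending on $n$, with $|\psi(x)|\le C(1+|x|)$, $\E\psi(Z)=0$ and $\|\psi\|_2>0$. Norms of $\psi$ refer to the law of $Z$. We consider
\begin{equation}\label{eq:sdp}
\mathrm{SDP}(\psi):\qquad \max_Y\ \sum_{i\ne j}\psi(X'_{ij})Y_{ij}\ :\quad Y\succeq0,\quad Y_{ii}=1,\quad\langle\J,Y\rangle=0 .
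\end{equation}
Adding a constant to $\psi$ does not change the solutions, so the centering costs nothing. The program of \cite{PK} is the case $\psi(x)=x$. We say that $\mathrm{SDP}(\psi)$ \emph{succeeds} if $Y^*$ is its unique solution, and \emph{fails} if $Y^*$ is not a solution.

\section{Two symmetric communities and the semi-definite relaxation: results and proof sketch}
The program of \cite{PK} has threshold $\SNR=1$ without an adversary. It breaks at a budget smaller than the optimal one by a factor of order $\sqrt{\log n}$.

\begin{theorem}[\textbf{Breakdown of the semi-definite relaxation}]\label{thm:sdp}
In GWSBM, let $\psi(x)=x$, $\Delta=\lfloor\xi\sqrt n\rfloor$ with $\xi>0$, and
\[
s(\xi)=\max\Big\{\big(1+\xi/\sqrt2\big)^2,\ \tfrac12+2\xi^2\Big\}.
\]
If $\SNR>s(\xi)$, then $\mathrm{SDP}(\psi)$ succeeds w.h.p.\ against every $\Delta$-resampler. If $\SNR<s(\xi)$, it fails w.h.p.\ against some $\Delta$-resampler. If $\SNR<(1+\xi/\sqrt2)^2$, then $2\Delta$ edges in total suffice for this, and they also defeat the maximum likelihood estimator of the original model.
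\end{theorem}

So at any fixed SNR, redrawing $O(\sqrt n)$ of the $\binom n2$ weights refutes the adaptive reading of the remark in \cite{PK}. Requiring strictly more favorable means changes nothing, since shifts of size $n^{-10}$ cost $o(1)$ in total variation.

The first term of $s(\xi)$ comes from redrawing the heaviest edges at two unlucky vertices. The second comes from a bipartite graph on two sets of moderately unlucky vertices. The relaxation can rotate these sets in opposite directions, which doubles the damage done by each edge.

Clipping the weights is the obvious repair. Put $\lambda=\E Z\psi(Z)$. For bounded $\psi$, define
\[
c_\psi=\frac1{\|\psi\|_\infty}\min\Big\{\theta\lambda-\sqrt2\,\|\psi\|_2,\ \frac{\theta\lambda-\|\psi\|_2}2\Big\},
\]
and set $c_\psi=0$ if $\|\psi\|_\infty=\infty$.

\begin{theorem}[\textbf{Thresholds for all scores}]\label{thm:score}
In GWSBM, let $\psi$ be a score and $\Delta=\lfloor c\ell\rfloor$ with $c>0$.
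\begin{enumerate}
\item[(a)] If $c<c_\psi$, then $\mathrm{SDP}(\psi)$ succeeds w.h.p.\ against every $\Delta$-resampler. If $c>c_\psi$, it fails w.h.p.\ against some $\Delta$-resampler.
\item[(b)] Let $s_1\approx1.84$ be the unique solution of $s\,\p[|Z|\le t(s)]=2-1/\sqrt2$. If $1<\SNR\le s_1$, then $c_\psi=\cs$ for $\psi=\psi_{t(\SNR)}$. If $\SNR>s_1$, then $\sup_\psi c_\psi<\cs$.
\end{enumerate}
\end{theorem}

A stronger relaxation closes this gap and keeps the robustness to monotone changes \cite{FK}. The next result includes redrawing with more favorable means. Together with Theorem \ref{thm:neg}, it gives the exact budget per vertex for the adversary of \cite{PK}.

\begin{theorem}[\textbf{Two semi-definite programs reach the threshold}]\label{thm:mono}
In GWSBM with known parameters, let $0<c<\cs$. An estimator built from two SDPs with $O(n^2)$ variables achieves exact recovery w.h.p.\ against every $\lfloor c\ell\rfloor$-resampler. This remains true if the adversary afterwards raises any weights inside communities, and lowers any weights across them, by arbitrary amounts.
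\end{theorem}

\section{A comparison of the two models and conclusion}
Without an adversary, two symmetric communities are easier to recover than a planted subgraph, for every $\gamma<1$. By Corollary \ref{cor:two}, $\cp<\cs$ whenever $\gamma\le\frac12$ and $\SNR>1$, so the comparison in \cite{PK} survives resampling. However, $\cp/\cs\to2\gamma$ as $\SNR\to\infty$. At $\gamma=\frac12$ the advantage vanishes in the limit, and for $\gamma>\frac12$ the planted subgraph is eventually the more robust structure.

The reason is the global obstruction, which only the symmetric model feels. It takes over when $h(\SNR)>\kappa/2$, that is, above $\SNR\approx5.50$. From there on, exact recovery just below $\cs$ turns into a linear number of errors just above it.

We have not treated the boundary cases or unknown parameters. The exponent in Theorem \ref{thm:pos} may grow as $c$ approaches $c^*$. Theorems \ref{thm:sdp} and \ref{thm:score} concern exactness of the relaxation, and not what post-processing could extract from its solution.

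\begin{thebibliography}{99}\small
\bibitem{ABH} E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\bibitem{AS} E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. FOCS 2015.
\bibitem{Ban} A. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{BFK} N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{BRS} B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
\bibitem{DZ} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DDNS} J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. arXiv:2111.08568.
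\bibitem{EN} M. Esmaeili, A. Nosratinia. Community detection: exact recovery in weighted graphs. arXiv:2102.04439.
\bibitem{FK} U. Feige, J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{HWX16} B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\bibitem{HWX17} B. Hajek, Y. Wu, J. Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{HHMRS} S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.
\bibitem{Hub} P. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{LM} A. Liu, A. Moitra. Minimax rates for robust community detection. arXiv:2207.11903.
\bibitem{MMV} K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. COLT 2016.
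\bibitem{MPW} A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? STOC 2016.
\bibitem{PK} A. Pandey, S. Kulkarni. Exact recovery in Gaussian weighted stochastic block model and planted dense subgraphs: statistical and algorithmic thresholds. arXiv:2402.12515.
\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
\bibitem{SV} B. Sudakov, V. Vu. Local resilience of graphs. \emph{Random Structures Algorithms} 33, 2008.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Organization and standard estimates}
Appendix \ref{app:gen} proves Theorems \ref{thm:neg} and \ref{thm:pos}. Appendix \ref{app:sdp} proves Theorems \ref{thm:sdp}, \ref{thm:score} and \ref{thm:mono}. Outside Appendix \ref{app:neg} we condition on $\sigma^*$. We write $H$ also for its adjacency matrix, $\circ$ for the entrywise product, and $\|\cdot\|$ for the operator or Euclidean norm.

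If $f$ has at most linear growth and $\E f(Z)=0$, then the identity $\E f(Z+s)=\E[f(Z)e^{sZ-s^2/2}]$ gives
\begin{equation}\label{eq:shift}
\E f(Z+s)=s\,\E Zf(Z)+O(s^2)\qquad(s\to0).
\end{equation}

\begin{lemma}\label{lem:md}
Let $T$ be a sum of at most $n$ independent variables with uniformly bounded sub-Gaussian norms. Suppose $\E T=(m+o(1))\ell$ and $\operatorname{Var}T=(v^2+o(1))n$, with $v>0$. Then $\p[T\le(m-zv)\ell]=n^{-z^2/2+o(1)}$ for every fixed $z>0$.
\end{lemma}
\begin{proof}
As $n\delta^3\to0$, Taylor expansion gives $\log\E e^{s\delta T}=(sm+s^2v^2/2+o(1))\log n$ for each real $s$. Apply the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} to $T/\ell$ with speed $\log n$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $\Delta=O(\ell)$. Let $f_{ij}=f_{ji}$ be functions determined by $n$ and $\sigma^*$, with $|f_{ij}(x)|\le C(1+|x|)$ and $\E f_{ij}(X_{ij})=O(\delta)$ uniformly. Put $M_{ij}=f_{ij}(X_{ij})$ and $M'_{ij}=f_{ij}(X'_{ij})$, with zero diagonals, and $F=M'\circ H$. Then $M'=M-M\circ H+F$, and for any fixed $U\subseteq[n]$, w.h.p.
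\[
\|M-\E M\|+\|F\|=O(\sqrt n),\qquad \max_i|(F\one_U)_i|=o(\ell).
\]
\end{lemma}
\begin{proof}
A symmetric matrix with independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt n)$ w.h.p.\ \cite[Corollary 4.4.8]{Ver}. Given $X$ and $H$, the entries of $F$ are independent. Each row has at most $\Delta$ nonzero entries, with means $O(\delta)$. So the conditional mean of $F$ has norm $O(\Delta\delta)=O(\log n)$. Hoeffding's inequality bounds all entries of $F\one_U$ by $O(\log n+\sqrt{\Delta\log n})$.
\end{proof}

\section{Gaussian weighted block model with resampling}\label{app:gen}
\subsection{Statistical impossibility}\label{app:neg}
\begin{lemma}\label{lem:thin}
Let $f$ be the $N(m\delta,1)$ density with $m=O(1)$, and let $e^{-C\delta(1+|x|)}\le w(x)\le1$. Put $\eps=1/\!\int fw-1=O(\delta)$. There is a rule that redraws a sample of $f$ with probability at most $\eps$, and whose output is within total variation $O(n^{-10})$ of the density $(1+\eps)fw$.
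\end{lemma}
\begin{proof}
Put $r_0=(1+\eps)(1-w)$, so that $\int fr_0=\eps$. On seeing $x$, redraw with probability $r(x)=\min\{1,r_0(x)\}$. The output has density $f(1-r+\int fr)$, while $f(1-r_0+\eps)=(1+\eps)fw$. Their $L^1$ distance is at most $2\int f(r_0-r)$. For large $n$ we have $r_0-r\le1$, and $r_0>r$ forces $w<\frac12$, hence $|x|\ge c'/\delta$. This has probability $e^{-\Omega(n/\log n)}$.
\end{proof}

We apply the lemma independently to the edges. In both constructions below, every expected degree of $H$ is at most $(c-\Omega(1))\ell$. By Chernoff's bound the budget is respected w.h.p.; if it is not, the resampler takes $H$ empty. At a cost of $o(1)$ in total variation, we may therefore assume that the observed weights are independent with exactly the target densities.

\subsubsection{The local obstruction}
Let $c>c_{aa'}$. Choose $t>0$ with $V(t)<2$ and $G(t)<c$: slightly below $t_{aa'}$ if $c_{aa'}>0$, and large otherwise. The resampler picks a uniformly random set $R$ with $\lfloor n/\log n\rfloor$ vertices in each of $C_a$ and $C_{a'}$. Reveal $R$ and all labels outside $R$ to the estimator. This removes the ambiguity due to symmetries. What remains unknown is a uniform balanced vector $\eta\in\{\pm1\}^R$, where $\eta_i=1$ means label $a$.

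Let $i\in R$, and let $j\notin R$ have label $b$. The variable $x=X_{ij}-\delta(B_{ab}+B_{a'b})/2$ has law $N(\delta d,1)$ with $d=\eta_id_b$. Apply Lemma \ref{lem:thin} with $w=\exp(-2\delta(dx-t)_+)$, and call the target density $q_d$. Then $\eps=\delta\,\E(|dZ|-t)_++O(\delta^2)$ is the same for $d$ and $-d$, and
\begin{equation}\label{eq:llr}
q_{-d}(x)=q_d(-x),\qquad q_d(x)/q_{-d}(x)=e^{2\delta\psi_t(dx)} .
\end{equation}
For an edge inside $R$, take the target proportional to the minimum of its three possible densities. This target does not depend on $\eta$. Other edges are left alone. The expected degree is at most $(G(t)+o(1))\ell$ in $R$, and $O(|R|\delta)=o(\ell)$ outside $R$.

Let $x_{ij}$ be the observed centered weights, and put $T_i=\sum_{j\notin R}\psi_t(d_{\sigma_j^*}x_{ij})$. By \eqref{eq:llr}, the posterior of $\eta$ is proportional to $\exp(\delta\sum_{i\in R}\eta_iT_i)$. Also by \eqref{eq:llr}, $q_d=\bar q\,(1+\tanh(\delta\psi_t(dx)))$, where $\bar q=(q_d+q_{-d})/2$ is even and tends to the standard normal density in $L^1$. So under $q_d$, the variable $\psi_t(dx)$ has mean $\delta(\E\psi_t(dZ)^2+o(1))$ and variance $\E\psi_t(dZ)^2+o(1)$.

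Hence the $\eta_iT_i$ are i.i.d., with mean $(V(t)+o(1))\ell$ and variance $(V(t)+o(1))n$. Lemma \ref{lem:md} with $\sqrt{V(t)}<z<\sqrt2$ gives $\p[\eta_iT_i<0]\ge n^{-1+\Omega(1)}$. So w.h.p.\ each half of $R$ contains a vertex with $\eta_iT_i<0$. Swapping two such vertices increases the posterior. Thus the maximum a posteriori estimator fails w.h.p., and so does every other estimator.

\subsubsection{The global obstruction}
Let $c>\cg$. Choose a nontrivial $\Gamma$ with $\kappa\cost_{aa'}(\Gamma)<c$ on its support. By integrality of the transportation polytope, the entries of $n\Gamma$ can be rounded up or down without changing the margins. Zero entries stay zero.

Let $(\sigma^0,\sigma^1)$ be uniform among pairs of labelings with this contingency table, and let a fair coin decide which of them is $\sigma^*$. Then $\sigma^*$ is uniform, and the resampler can sample the pair and the coin from their conditional law given $\sigma^*$.

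For each edge, let $f^0,f^1$ be its densities under the two labelings. Apply Lemma \ref{lem:thin} with target proportional to $\min\{f^0,f^1\}$. If the two means differ by $2d\delta$, then $\eps=\kappa|d|\delta+O(\delta^2)$. So a vertex in cell $(a,a')$ has expected degree at most $(\kappa\cost_{aa'}(\Gamma)+o(1))\ell$.

Given the pair, the observation is independent of the coin. Since $\Gamma$ is nontrivial, $\sigma^1$ differs from every $\rho\circ\sigma^0$ in $\Omega(n)$ places. For small $\eps>0$, no output is within $\eps n$ errors of both labelings. This completes the proof of Theorem \ref{thm:neg}.\qed

\subsection{Algorithmic possibility}
\subsubsection{First step -- a convex relaxation}
Put $S_{ij}=\sign(X'_{ij})/(\kappa\delta)$ for $i\ne j$, $S_{ii}=0$, and $\nu=n(\log n)^{-1/4}$. By Lemma \ref{lem:dec} and \eqref{eq:shift}, w.h.p.
\begin{equation}\label{eq:S}
S_{ij}=B_{\sigma^*_i\sigma^*_j}+E^*_{ij}+N^*_{ij},\qquad \max_i\sum_j|E^*_{ij}|\le\frac{cn}\kappa,\qquad\|N^*\|\le\nu ,
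\end{equation}
where $E^*=-(\sign(X)\circ H)/(\kappa\delta)$. Indeed, $\|N^*\|=O(\sqrt n/\delta)=o(\nu)$. We work on this event.

Fix an integer $r$. The unknowns of our program are probability distributions $\mu_U$ of labels $(x_i)_{i\in U}\in[k]^U$, for $|U|\le r+1$, with consistent marginals. For each $|U|<r$ and $\omega\in[k]^U$, write
\[
w=\mu_U(\omega),\qquad Y_{ia,jb}=\mu_{U\cup\{i,j\}}(x_U=\omega,\ x_i=a,\ x_j=b),\qquad y_{ia}=Y_{ia,ia}.
\]
For each such $(U,\omega)$ we introduce an $nk\times nk$ matrix $E$ and impose
\begin{equation}\label{eq:cone}
\begin{gathered}
Y\succeq0,\qquad \sum_iy_{ia}=wnp_a,\qquad \sum_{j,b}|E_{ia,jb}|\le\frac{cn}\kappa\,y_{ia},\\
\big\|\big(Y_{ia,jb}(S_{ij}-B_{ab})-E_{ia,jb}\big)_{ia,jb}\big\|\le\nu w .
\end{gathered}
\end{equation}
This is an SDP of size $n^{O(r)}$. By \eqref{eq:S}, the point mass at $\sigma^*$ is feasible.

Take any feasible solution. For $(U,\omega)$ with $w>0$, divide $Y$, $y$ and $E$ by $w$, and define
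\[
\cor(Y)=\frac1{n^2}\sum_{i,j,a,b}|Y_{ia,jb}-y_{ia}y_{jb}| .
\]
The algorithm selects the $(U,\omega)$ that minimizes $\cor(Y)$, and outputs $\hat\sigma_i\in\arg\max_ay_{ia}$.

\begin{lemma}\label{lem:rough}
Let $c<\cg$ and $\eps>0$. If $r$ is a large enough constant, then w.h.p.\ $\hat\sigma$ differs from some $\rho\circ\sigma^*$ in at most $\eps n$ places.
\end{lemma}
\begin{proof}
For any vertices $i,i_1,\dots,i_r$, the chain rule for mutual information gives
\[
\sum_{s<r}I(x_i;x_{i_{s+1}}\mid x_{i_1},\dots,x_{i_s})\le\log k .
\]
Average over the vertices. For some $(U,\omega)$, the mean of $I(x_i;x_j\mid x_U=\omega)$ over $i,j$ is then at most $(\log k)/r$. By the inequalities of Pinsker and Jensen, the selected $Y$ has $\cor(Y)\le\sqrt{2\log k/r}$.

The matrix $\Gamma_{aa'}=\frac1n\sum_{i\in C_a}y_{ia'}$ is a coupling. Fix $a,a'$, and let $\chi_{jb'}$ be the sign of $B_{a\sigma^*_j}-B_{a'b'}$. Summing over $i\in C_a$, $j\in[n]$ and $b'\in[k]$, we get from \eqref{eq:S}
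\[
\sum Y_{ia',jb'}\,|B_{a\sigma_j^*}-B_{a'b'}|=\sum\chi_{jb'}\,Y_{ia',jb'}\big[(S_{ij}-B_{a'b'})-E^*_{ij}-N^*_{ij}\big].
\]
We bound the three parts of the right side.
\begin{itemize}
\item By \eqref{eq:cone}, the first is at most $\frac c\kappa n^2\Gamma_{aa'}+\nu\sqrt k\,n$. Here the norm bound is applied to vectors of norms at most $\sqrt n$ and $\sqrt{kn}$.
\item As $Y\ge0$ and $\sum_{b'}Y_{ia',jb'}=y_{ia'}$, the second is at most $\frac c\kappa n^2\Gamma_{aa'}$.
\item Write $Y$ as the Gram matrix of vectors $v_{ib}$, so that $\sum_{i,b}\|v_{ib}\|^2=n$. Put $u_j=\sum_{b'}\chi_{jb'}v_{jb'}$, so that $\sum_j\|u_j\|^2\le kn$. The third part is $-\sum_{i\in C_a,j}N^*_{ij}\langle v_{ia'},u_j\rangle\le\nu\sqrt k\,n$.
\end{itemize}
Divide by $2n^2$, and replace $Y_{ia',jb'}$ on the left by $y_{ia'}y_{jb'}$. This gives
\begin{equation}\label{eq:cheap}
\Gamma_{aa'}\big(\cost_{aa'}(\Gamma)-c/\kappa\big)\le\max_{b,b'}|B_{bb'}|\,\sqrt{2\log k/r}+o(1)\qquad\text{for all }a,a'.
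\end{equation}
A coupling for which all the left sides are at most $0$ is trivial, because $c<\cg$. By compactness, for large $r$ and $n$, \eqref{eq:cheap} forces $\Gamma$ to put mass at least $1-\eps/2$ on the graph of a symmetry $\rho$. That is, $\sum_i(1-y_{i\rho(\sigma_i^*)})\le\eps n/2$. Each error of $\hat\sigma$ contributes at least $\frac12$ to this sum.
\end{proof}

\subsubsection{Second step -- clipped tests}
For $a\ne a'$, with $t=t_{aa'}$ and $d_b$ as in \eqref{eq:VG}, and for a labeling $\sigma$, put
\[
g_b(x)=\psi_t\Big(d_b\big(x-\tfrac\delta2(B_{ab}+B_{a'b})\big)\Big),\qquad T_i^{aa'}(\sigma)=\sum_{j\ne i}g_{\sigma_j}(X'_{ij}).
\]
One \emph{round} gives each vertex $i$ the label $a$ for which $T_i^{aa'}(\sigma)>0$ for all $a'\ne a$, and keeps $\sigma_i$ if there is none. There is at most one such label, as $T_i^{a'a}=-T_i^{aa'}$.

\begin{lemma}\label{lem:clean}
Let $c<\cl$. There are constants $\eps,C>0$ such that the following holds w.h.p. For every $\sigma$ that differs from $\sigma^*$ in $m\le\eps n$ places, one round leaves at most $Cm/\log n$ errors.
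\end{lemma}
\begin{proof}
Fix $a\ne a'$. Let $M^b,F^b$ be the matrices of Lemma \ref{lem:dec} for the function $g_b$, and put $Q^b=M^b+F^b$. Since $|g_b|\le t$,
\[
T_i^{aa'}(\sigma)\ge\sum_b(Q^b\one_{\{\sigma=b\}})_i-tc\ell\qquad\text{for all }i,\sigma .
\]
Let $i\in C_a$. Use \eqref{eq:shift} and the identity $x\psi_t(x)=\psi_t(x)^2+t(|x|-t)_+$. They show that $\sum_b(M^b\one_{C_b})_i$ has mean $(V(t)+tG(t)+o(1))\ell=(2+tc_{aa'}+o(1))\ell$. Its variance is $(2+o(1))n$. By Lemma \ref{lem:md} with $z\downarrow\sqrt2$, a union bound and Lemma \ref{lem:dec}, w.h.p.
\[
\min_{i\in C_a}\sum_b(Q^b\one_{C_b})_i\ge(tc_{aa'}-o(1))\ell .
\]
Each $Q^b$ is a matrix with entries $O(\delta)$ plus a matrix of norm $O(\sqrt n)$. Therefore, simultaneously for all $\sigma$,
\[
T_i^{aa'}(\sigma)\ge\big(t(c_{aa'}-c)-o(1)\big)\ell-O(m\delta)-|e_i|\quad(i\in C_a),\qquad\text{where }\|e\|^2=O(nm).
\]
For small $\eps$, this is positive unless $|e_i|=\Omega(\ell)$. That happens for $O(nm/\ell^2)=O(m/\log n)$ vertices. Sum over the pairs $a,a'$.
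\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Take $\eps$ from Lemma \ref{lem:clean} and $r$ from Lemma \ref{lem:rough}. Each of the finitely many labelings $\rho\circ\sigma^*$ induces the same model, so Lemma \ref{lem:clean} holds w.h.p.\ for all of them. Starting from $\hat\sigma$, no error remains after $\lceil\log n\rceil$ rounds.
\end{proof}

\subsection{Overwriting}\label{app:over}
An overwritten edge changes a sign by at most $2$, and changes $g_b$ by at most $2t$. So the proof of Theorem \ref{thm:pos} applies with $F=0$ and $2c$ in place of $c$.

For the converse, let $\bar f$ be the average of the $N(\pm\delta d,1)$ densities, and use the target $q_d=\bar f\,(1+\tanh(\delta\psi_t(dx)))$. It satisfies \eqref{eq:llr}. The original density is $\bar f\,(1+\tanh(\delta dx))$, so a maximal coupling changes the edge with probability $\frac\delta2\E(|dZ|-t)_++o(\delta)$. This is half the earlier rate. Use $t=0$ for the global obstruction, and the target $N(0,1)$ inside $R$.

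\section{Two symmetric communities and the semi-definite relaxation}\label{app:sdp}
Apply Lemma \ref{lem:dec} with $f_{ij}=\sigma^*_i\sigma^*_j\psi$. Put $D_i=\sum_jM_{ij}$ and $L(M)=\operatorname{diag}(M\one)-M$. By \eqref{eq:shift}, $\E M_{ij}=\theta\lambda\delta+O(\delta^2)$ for $i\ne j$. Hence w.h.p., uniformly in $y\in\mathbb R^n$,
\begin{equation}\label{eq:quad}
y^\top L(M')y=\sum_iD_iy_i^2-\theta\lambda\delta\langle\one,y\rangle^2-\sum_{\{i,j\}\in H}M_{ij}(y_i-y_j)^2+o(\ell)\|y\|^2 .
\end{equation}
By Lemma \ref{lem:md} and a union bound, w.h.p.
\begin{equation}\label{eq:minD}
\min_iD_i\ge(\theta\lambda-\sqrt2\,\|\psi\|_2-o(1))\ell .
\end{equation}

\subsection{A deterministic condition}
\begin{lemma}\label{lem:det}
If $y^\top L(M')y>0$ for all nonzero $y\perp\one$, then $\mathrm{SDP}(\psi)$ succeeds. If $y^\top L(M')y<0$ for some $y\in\{0,\pm1\}^n$ that takes each value equally often on the two communities, then it fails.
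\end{lemma}
\begin{proof}
For feasible $Y$, put $\tilde Y=Y\circ Y^*\succeq0$. The objective at $Y^*$ minus the objective at $Y$ is $\langle M',\J-\tilde Y\rangle=\langle L(M'),\tilde Y\rangle$. In the first case this is positive unless $\tilde Y=\J$.

In the second case, the unit vectors $\sigma_i^*(\cos\eps y_i,\sin\eps y_i)$ sum to zero, so their Gram matrix is feasible. For it, the difference is $\eps^2y^\top L(M')y+O(\eps^4)$, which is negative for small $\eps$.
\end{proof}

\subsection{Failure -- two attacks}
\begin{lemma}\label{lem:attack}
Let $n^{1/3}\le\Delta=O(\ell)$ and $0<z<\sqrt2$. Let $w=w_n>0$ satisfy $w\Delta/\ell\to u$. Let $q_n$ be the average of $\p[M_{ij}\ge w]$ over one pair inside a community and one pair across. Then $\mathrm{SDP}(\psi)$ fails w.h.p.\ against some $\Delta$-resampler in each of these cases:
\begin{enumerate}
\item[(i)] $q_nn/(\Delta\log n)\to\infty$ and $\theta\lambda-z\|\psi\|_2<u$;
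\item[(ii)] $q_nn^s/\Delta\to\infty$ for some $0<s<1-z^2/2$, and $\theta\lambda-z\|\psi\|_2<2u$.
\end{enumerate}
In case (i), only $2\Delta$ edges are redrawn, and some balanced labeling has a larger objective than $\sigma^*$.
\end{lemma}
\begin{proof}
Fix a set $R$ with $\lfloor n/\log n\rfloor$ vertices in each community. Call $i\in R$ \emph{low} if $\sum_{j\notin R}M_{ij}\le(\theta\lambda-z\|\psi\|_2)\ell$. These events are independent of each other and of the edges inside $R$. By Lemma \ref{lem:md}, each community has $n^{1-z^2/2+o(1)}$ low vertices w.h.p. Hoeffding's inequality gives $\max_i|\sum_{j\in R}M_{ij}|=O(\sqrt n)$ w.h.p. So every low vertex has $D_i\le(\theta\lambda-z\|\psi\|_2+o(1))\ell$.

Call an edge inside $R$ \emph{heavy} if $M_{ij}\ge w$. The low vertices below are selected without looking at the edges inside $R$. If a step is impossible, the resampler takes $H$ empty.

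(i) Select one low vertex in each community, and let $y$ be the indicator of this pair. Each of the two has on average $q_n(|R|-2)\gg\Delta$ heavy edges to the rest of $R$. So w.h.p.\ we can put $\Delta$ such edges at each of them into $H$. All other degrees are at most $2$. By \eqref{eq:quad},
\[
y^\top L(M')y\le2(\theta\lambda-z\|\psi\|_2-u+o(1))\ell<0 .
\]
Swapping the two labels increases the objective by $-4y^\top L(M')y$.

(ii) Select disjoint sets $U,U'$, each with $N=\lceil n^s\rceil$ low vertices from each community, and put $y=\one_U-\one_{U'}$. Include each heavy edge between $U$ and $U'$ in $H$ independently, with probability $(1-\eps)\Delta/(2Nq_n)$. By Chernoff's bound, all degrees in $U\cup U'$ are $(1-\eps+o(1))\Delta$ w.h.p. So $H$ has $2N(1-\eps+o(1))\Delta$ edges, and each has $(y_i-y_j)^2=4$. By \eqref{eq:quad},
\[
y^\top L(M')y\le4N\big(\theta\lambda-z\|\psi\|_2-2(1-\eps)u+o(1)\big)\ell,
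\]
which is negative for small $\eps$. In both cases Lemma \ref{lem:det} applies.
\end{proof}

\begin{proof}[Proof of failure in Theorem \ref{thm:sdp}]
Here $\lambda=\|\psi\|_2=1$. Take $w=\omega\sqrt{\log n}$, so that $u=\omega\xi$ and $q_n=n^{-\omega^2/2+o(1)}$. Case (i) allows any $\omega<1$ and $z<\sqrt2$, and so covers $\theta<\sqrt2+\xi$. Case (ii) allows any $z^2+\omega^2<1$, with $(1+\omega^2)/2<s<1-z^2/2$. The supremum of $z+2\xi\omega$ over this range is $\sqrt{1+4\xi^2}$. Substitute $\SNR=\theta^2/2$.
\end{proof}

\begin{proof}[Proof of failure in Theorem \ref{thm:score}(a)]
Take any constant $0<w<\|\psi\|_\infty$. Then $u=wc$, and $q_n$ is bounded away from zero. Case (i) allows any $z<\sqrt2$. Case (ii) allows any $z<1$, with $\frac12<s<1-z^2/2$. Let $w$ approach $\|\psi\|_\infty$, finite or not.
\end{proof}

\subsection{Success -- a high probability event}
Fix $0<\eps<1$ and put $r=\lceil n^{1/2-\eps/4}\rceil$. We will declare some ordered pairs $(i,j)$ \emph{exceptional}, in such a way that w.h.p.
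\begin{equation}\label{eq:few}
\#\{i:(i,j)\text{ is exceptional}\}\le r\qquad\text{for every }j .
\end{equation}
Put $\chi_{ij}=0$ if $(j,i)$ is exceptional. Otherwise, put $\chi_{ij}=1+\eps$ if $(i,j)$ is exceptional, and $\chi_{ij}=2$ if it is not.

For an edge with exactly one exceptional orientation $(i,j)$, use $(y_i-y_j)^2\le(1+\eps)y_i^2+(1+1/\eps)y_j^2$. For all other edges, use $(y_i-y_j)^2\le2y_i^2+2y_j^2$. The terms that are not counted by $\chi$ contribute $O(r\sqrt{\log n})=o(\ell)$ at each vertex, by \eqref{eq:few} and the bound $\max|M_{ij}|=O(\sqrt{\log n})$, which holds w.h.p. By \eqref{eq:quad} and Lemma \ref{lem:det}, the SDP therefore succeeds if
\begin{equation}\label{eq:goal}
\min_i\Big(D_i-\sum_{j:\{i,j\}\in H}\chi_{ij}|M_{ij}|\Big)=\Omega(\ell).
\end{equation}

\begin{proof}[Proof of success in Theorem \ref{thm:score}(a)]
Declare $(i,j)$ exceptional if $D_i\le(\theta\lambda-(1+\eps)\|\psi\|_2)\ell$. By Lemma \ref{lem:md}, the expected number of such $i$ is at most $n^{1/2-\eps+o(1)}$. Markov's inequality gives \eqref{eq:few}.

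For such $i$, the sum in \eqref{eq:goal} is at most $(1+\eps)\|\psi\|_\infty c\ell$, and we bound $D_i$ by \eqref{eq:minD}. For every other $i$, the sum is at most $2\|\psi\|_\infty c\ell$, and $D_i>(\theta\lambda-(1+\eps)\|\psi\|_2)\ell$. Since $c<c_\psi$, \eqref{eq:goal} holds for small $\eps$.
\end{proof}

\begin{proof}[Proof of success in Theorem \ref{thm:sdp}]
Write $M_{ij}=\theta\delta+W_{ij}$, where the $W_{ij}$ are standard normal. Put
\[
g_i=\frac1{\sqrt n}\sum_{j\ne i}W_{ij},\qquad z_i=\frac{|g_i|}{\sqrt{\log n}},\qquad\omega_{ij}=\frac{|W_{ij}|}{\sqrt{\log n}} .
\]
Then $D_i\ge(\theta-z_i-o(1))\ell$, and $\max_iz_i\le\sqrt2+o(1)$ w.h.p. Declare $(i,j)$ exceptional if $z_i^2+\omega_{ij}^2>1+\eps$.

To check \eqref{eq:few}, fix $j$ and a set $U\not\ni j$ of size $r$. The covariance matrix of the $2r$ variables $(g_i,W_{ij})_{i\in U}$ has absolute row sums at most $1+r/n+n^{-1/2}$. So their sum of squares is stochastically at most $1+o(1)$ times a chi-square variable with $2r$ degrees of freedom. It exceeds $r(1+\eps)\log n$ with probability at most $n^{-(1+\eps-o(1))r/2}$. There are at most $n(en/r)^r=n^{(1/2+\eps/4+o(1))r}$ choices of $(j,U)$, so \eqref{eq:few} holds w.h.p.

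If $\chi_{ij}=1+\eps$, then $(j,i)$ is not exceptional, so $\omega_{ij}^2\le1+\eps$. If $\chi_{ij}=2$, then $\omega_{ij}^2\le1+\eps-z_i^2$. So the sum in \eqref{eq:goal} is at most
\[
\xi\ell\max\Big\{(1+\eps)^{3/2},\ 2\sqrt{(1+\eps-z_i^2)_+}\Big\}+o(\ell).
\]
By Cauchy--Schwarz, the left side of \eqref{eq:goal} is at least
\[
\Big(\theta-\max\Big\{\sqrt2+\xi(1+\eps)^{3/2},\ \sqrt{(1+\eps)(1+4\xi^2)}\Big\}-o(1)\Big)\ell .
\]
This is $\Omega(\ell)$ when $\SNR>s(\xi)$ and $\eps$ is small.
\end{proof}

\subsection{The best score}
\begin{proof}[Proof of Theorem \ref{thm:score}(b)]
Let $t=t(\SNR)$, so that $\theta\|\psi_t\|_2=\sqrt2$ and $\cl=\theta\,\E(|Z|-t)_+$. On the set of centered $\psi$ with $\|\psi\|_\infty\le1$, put
\[
f_1=\theta\lambda-\sqrt2\,\|\psi\|_2,\qquad f_2=(\theta\lambda-\|\psi\|_2)/2 .
\]
This set is weakly compact in $L^2$, and $f_1,f_2$ are weakly upper semicontinuous and positively homogeneous. So if $\sup_\psi c_\psi$ is positive, it is attained at some $\psi$ with $\|\psi\|_\infty=1$.

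We have $f_2<\theta\kappa/2=\cg$, since $\lambda\le\kappa$ and $\|\psi\|_2>0$. Also,
\[
\theta\lambda=\theta\,\E[\psi_t(Z)\psi(Z)]+\theta\,\E[(Z-\psi_t(Z))\psi(Z)]\le\sqrt2\,\|\psi\|_2+\cl .
\]
So $f_1\le\cl$, with equality only for $\psi=\psi_t/t$. Hence $\sup_\psi c_\psi\le\cs$, with equality if and only if $f_1\le f_2$ at $\psi_t/t$. Since $\E Z\psi_t(Z)=\p[|Z|\le t]$, this condition reads $\SNR\cdot\p[|Z|\le t]\le2-1/\sqrt2$.

It remains to show that the left side increases with $\SNR$. Put $v=\E\psi_t(Z)^2$, $g=\E(|Z|-t)_+$ and $Q=\p[|Z|>t]$. The left side equals $1+tg/v$. We have $v\le t^2$ and $Q\ge1-\kappa t$, and $g\le\kappa Q$ because $|Z|$ has an increasing hazard rate. Therefore
\[
t\,\frac{d}{dt}\log\frac v{tg}=\frac{2t^2Q}v+\frac{tQ}g-1\ge Q+\frac t\kappa-1\ge t\Big(\frac1\kappa-\kappa\Big)>0 .
\]
As $\SNR$ runs over $(1,\infty)$, $t$ decreases from $\infty$ to $0$, and so $1+tg/v$ increases from $1$ to $\infty$.
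\end{proof}

\subsection{A stronger relaxation}
\begin{proof}[Proof of Theorem \ref{thm:mono}]
Let $X''$ be the matrix after the monotone changes, and put $M''_{ij}=\sigma_i^*\sigma_j^*\psi(X''_{ij})$. For nondecreasing $\psi$ we have $M''\ge M'$ entrywise.

\emph{First program.} Let $Y$ solve \eqref{eq:sdp} for $X''$ with $\psi=\sign$, so that $\lambda=\kappa$. Put $\tilde Y=Y\circ Y^*$ and $\eps=1-\langle\J,\tilde Y\rangle/n^2$. The matrix $\J-\tilde Y$ is nonnegative, with nuclear norm at most $2n$. Also, $L(H)\preceq2\Delta(\I-\J/n)$. By optimality and Lemma \ref{lem:dec},
\[
0\ge\langle M',\J-\tilde Y\rangle\ge\theta\kappa\delta n^2\eps-\langle L(H),\tilde Y\rangle-O(n^{3/2})\ge(\theta\kappa-2c)\,\ell n\eps-O(n^{3/2}).
\]
As $c<\theta\kappa/2$, we get $\eps=O(1/\sqrt{\log n})$. The matrix $Y$ has trace $n$ and $\sigma^{*\top}Y\sigma^*=(1-\eps)n^2$. So its top unit eigenvector $v$ satisfies $\langle v,\sigma^*\rangle^2\ge(1-2\eps)n$. Thus $\hat\sigma=\sign(v)\in\{\pm1\}^n$ has at most $4\eps n$ errors, after replacing $\sigma^*$ by $-\sigma^*$ if necessary.

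\emph{Second program.} Take $\psi=\psi_t$ with $t=t(\SNR)$, and $\eta=(\log n)^{-1/4}$. For $x\in\mathbb R^n$, a symmetric matrix $Y$ and signs $s,s'$, write $P_{ij}(s,s')=(1+sx_i+s'x_j+ss'Y_{ij})/4$. Maximize $\sum_{i\ne j}\psi(X''_{ij})Y_{ij}$ subject to
\[
Y\succeq xx^\top,\qquad Y_{ii}=1,\qquad P_{ij}(s,s')\ge0,\qquad\sum_jP_{ij}(s,-\hat\sigma_j)\le\eta n\,P_{ii}(s,s)
\]
for all $i,j,s,s'$. The pair $(\sigma^*,Y^*)$ is feasible w.h.p., since $\hat\sigma$ has at most $\eta n$ errors.

For any feasible pair, put $U_{ij}=P_{ij}(-\sigma_i^*,-\sigma_j^*)$ and $u_i=U_{ii}$. Then $U\succeq0$ and $0\le U_{ij}\le u_i$. Treating the errors of $\hat\sigma$ separately, we get $\sum_jU_{ij}\le2\eta nu_i$. Together with Lemma \ref{lem:dec}, this gives $\langle M+F,U\rangle\le o(\ell)\sum_iu_i$.

Put $e_{ij}=(1-\sigma^*_i\sigma^*_jY_{ij})/2=u_i+u_j-2U_{ij}$, which lies in $[0,u_i+u_j]$. The objective at $Y^*$ minus the objective at $Y$ is $4\sum_{i<j}M''_{ij}e_{ij}$, and
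\begin{align*}
\sum_{i<j}M''_{ij}e_{ij}&\ge\sum_iu_i\big(D_i+(F\one)_i\big)-\langle M+F,U\rangle-t\sum_{\{i,j\}\in H}(u_i+u_j)\\
&\ge\big(\min_iD_i-tc\ell-o(\ell)\big)\sum_iu_i .
\end{align*}
For $\psi_t$ we have $\theta\lambda-\sqrt2\,\|\psi_t\|_2=t\,\cl$. By \eqref{eq:minD}, the last bracket is at least $(t(\cl-c)-o(1))\ell>0$. So every optimal pair has $u=0$, and hence $Y=Y^*$.
\end{proof}

\end{document}
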